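# Small-Gap Linear Relaxations for Support Sets Need Almost One Inequality per Pair of Examples on Random Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A support set of a binary data set is a set of attributes that distinguishes every positive example from every negative one. The standard linear relaxation for finding small support sets has one inequality for each of the $m$ pairs of oppositely labelled examples. We show that logarithmically many irrelevant attributes make this size almost unavoidable. For every $\delta>0$ there is a constant $C$ such that, if at least $C\log_2 m$ attributes consist of independent fair bits, then with high probability every linear relaxation with integrality gap at most $g$ for all nonnegative attribute costs has at least $m^{1-\delta}/g^4$ inequalities. Any number of auxiliary variables and equations is allowed. A similar bound holds for convex constraints that each involve a bounded number of linear forms. In contrast, every data set with $N$ examples and $n$ attributes has a semidefinite relaxation of order $n(N+1)$ that is at least as strong as the standard one.

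## 1 Introduction

We study data sets made of $m_T$ positive examples and $m_F$ negative examples, each a binary vector indexed by the attributes $V=\{1,\dots,n\}$. The two lists of examples are denoted by $T$ and $F$. A *pair* is an element $r=(a,b)$ of $T\times F$, and we write

$$m=m_Tm_F,\qquad N=m_T+m_F,\qquad \Delta_r=\{j\in V\mid a_j\ne b_j\}.$$

A set $S\subseteq V$ is a *support set* if it meets every $\Delta_r$. For example, if the attributes are medical tests, a support set is a selection of tests that tells each recorded patient with a disease from each one without it.

Boros, Horiyama, Ibaraki, Makino and Yagiura [5] proposed several measures of separation between $T$ and $F$, and heuristics that solve linear or convex programs to maximize them. Except for the average distance, each measure leads to a program with a constraint or a nonlinear term for every pair. The size of one of these programs kept them from finishing an experiment with 400 examples [5, Section 6.2]. They also observed that some measures can be evaluated in time nearly linear in $N$ [5, Section 8]. Indeed, a support set can be recognized by sorting. This suggests looking for programs of nearly linear size, perhaps with auxiliary variables and a somewhat weaker bound.

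We show that there are no such linear programs, with high probability, once the data contain $C\log_2 m$ uniformly random attributes for a large constant $C$. The other attributes may be arbitrary. Random attributes of this kind occur both in the probabilistic model of [5, Section 3] and in the instance generator of [5, Section 6.1]. Every linear relaxation whose integrality gap, over all nonnegative attribute costs, is at most $g$ needs $m^{1-\delta}/g^4$ inequalities, where $\delta$ can be made arbitrarily small by increasing $C$. The proof extends to convex constraints on boundedly many linear forms. It cannot extend to semidefinite constraints, for which we give a relaxation of order $n(N+1)$.

Our setting is that of extended formulations [18], in the approximate form used in [6, 3]. Counting arguments [16] give lower bounds near the square root of the length of an instance, which here is only $\sqrt{nN}$. The closest result known to us is by Kwan, Sauermann and Zhao [12]. They constructed a polytope of dimension $m^{o(1)}$ with at most $m$ facets that needs $m^{1-o(1)}$ inequalities. Their bound concerns exact descriptions of a special polytope, whereas ours holds for random instances in logarithmic dimension and tolerates a gap that is a small power of $m$. Strong lower bounds are also known for constraint satisfaction [11, 7] and, recently, for other combinatorial problems [13, 19]. To our knowledge, none of these determines the exponent of $m$ in our problem.

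The proof uses a truncated planted density. This device, called pseudo-calibration, is due to Barak et al. [1], and Brown-Cohen and Raghavendra [7] applied it to linear formulations. We combine it with Maurey's sampling argument [14] and a union bound in the manner of Occam's razor [4]. Together they show that one inequality, even if it is chosen after seeing the data, is of use for only a few pairs.

## 2 Formulations and their size

For $y\in\mathbb R^n$ and a pair $r$, let $d_y(r)=\sum_{j\in\Delta_r}y_j$. We identify a set of attributes with its incidence vector. The set covering relaxation of the support set problem is

$$P=\{y\in[0,1]^n\mid d_y(r)\ge1\text{ for all pairs }r\}.\tag{1}$$

The nonlinear measures of separation of [5] are

$$\rho(y)=\min_r d_y(r),\qquad \theta(y)=\sum_r\min\{d_y(r),1\},\qquad \phi_\alpha(y)=\sum_r\bigl(1-\alpha^{d_y(r)}\bigr).$$

A *formulation of size $R\ge1$ and width $k$* has variables $p=(y,z)$, where $z$ may have any dimension. It consists of any number of linear equations, together with constraints

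$$\Lambda_i(p)\in B_i,\qquad i=1,\dots,R,\tag{2}$$

where $\Lambda_i$ is an affine map into $\mathbb R^k$ and $B_i\subseteq\mathbb R^k$ is convex. It describes the set $Q$ of all $y$ that extend to a solution. The formulation is *linear* if $k=1$ and every $B_i=[0,\infty)$. Bounded width also covers the constraints $z_r\le1-\alpha^{d_y(r)}$ that model $\phi_\alpha$, and the semidefinite blocks of fixed size studied in [9]. A formulation may depend on the data in any way.

We call $Q$ a *relaxation* if it contains all support sets. It has *gap at most $g\ge1$* if, for every cost vector $c\ge0$ and every $y\in Q$, some support set costs at most $g\sum_jc_jy_j$. As in [3], one formulation has to serve all cost vectors; for a single cost vector, one inequality stating the optimum would suffice. If $T$ and $F$ have no vector in common, then $P$ has gap at most $1+\ln m$ [8]. Its size is $m+2n$.

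We say that $Q$ *enforces* a pair $r$ *at level* $\varepsilon$ if $d_y(r)\ge\varepsilon$ for all $y\in Q$. Give cost 1 to the attributes of $\Delta_r$ and cost 0 to the rest. Every support set then costs at least 1. Hence a relaxation with gap at most $g$ enforces every pair at level $1/g$. Our goal is to bound the number of pairs that a small formulation can enforce.

## 3 Probabilistic analysis

We call a set of attributes *random* if their values on the $N$ examples are mutually independent fair bits. Nothing is assumed about the other attributes, or about the ratio of $m_T$ to $m_F$. "With high probability" means with probability tending to 1 as $m\to\infty$. Throughout, $m$ is sufficiently large in terms of the constants.

Fix $0<\gamma\le1/20$. Choose a constant $0<\kappa<1/2$, and then an integer constant $q$, such that

$$3H_2(\kappa)\le\gamma,\qquad q^{\kappa}\ge16,\qquad 1-4/\sqrt q\ge2^{-\gamma/3},\tag{3}$$

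where $H_2$ is the binary entropy function. Let

$$t=\lceil2\log_2m\rceil,\qquad w=qt,$$

so that $t\le3\log_2m$. Suppose that $W$ is a set of $w$ random attributes. Let $\Omega$ be the family of all $t$-element subsets of $W$, and write

$$\langle u\rangle=\frac1{|\Omega|}\sum_{S\in\Omega}u(S)$$

for the average of a function $u$ on $\Omega$.

For $x\in\{-1,1\}^W$ and $I\subseteq W$, let $x^I=\prod_{j\in I}x_j$. Define

$$L_x(S)=\prod_{j\in S}(1+x_j)=\sum_{I\subseteq S}x^I,\qquad D_x(S)=\sum_{I\subseteq S,\ |I|\le\kappa t}x^I.$$

Then $L_x\ge0$, and the entropy bound on binomial sums gives

$$|D_x(S)|\le2^{H_2(\kappa)t}\le m^\gamma.\tag{4}$$

For a pair $r$, let $x(r)$ have entries $-1$ on $\Delta_r\cap W$ and $1$ on the rest of $W$. This vector is uniformly distributed. We abbreviate $L_{x(r)}$ and $D_{x(r)}$ to $L_r$ and $D_r$.

The function $L_r$ puts all its weight on the sets that fail to separate $r$, and none of these is a support set. Its truncation $D_r$ has small absolute value, so those rare sets contribute little to averages weighted by $D_r$. We shall show that $D_r$ nevertheless imitates $L_r$ well.

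We use the following standard inequality [10].

**Lemma 1 (Hoeffding bound)** *The average of $s$ independent random variables with values in $[-A,A]$ differs from its expectation by more than $h$ with probability at most $2\exp(-sh^2/(2A^2))$.*

Call $u:\Omega\to[0,m^2]$ *admissible* if $\langle u\rangle\le1$. Call $S\in\Omega$ *good* if

$$\sum_r10^{-|S\cap\Delta_r|}\le\frac12.$$

Every good set is a support set. The next two lemmas are proved in the Appendix.

**Lemma 2** *For a fixed admissible $u$ and a uniformly random $x\in\{-1,1\}^W$,*

$$\mathbf{Prob}\bigl(|\langle uD_x\rangle-\langle uL_x\rangle|>1/m\bigr)\le m^{-2}.$$

**Lemma 3** *With high probability, the following statements hold.*

*(i) At most a fraction $m^{-1/2}$ of the sets in $\Omega$ are not good.*

*(ii) Every pair $r$ satisfies $\langle D_r\rangle\ge m^{-\gamma}-1/m$.*

*(iii) Every pair $r$ satisfies $\langle\,|S\cap\Delta_r|\,D_r(S)\rangle\le w/m$.*

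By Lemma 2, a function $u$ chosen before the data are drawn is unlikely to have $\langle uD_r\rangle<-1/m$ for any pair. The key lemma deals with functions chosen afterwards.

**Lemma 4** *With high probability, for all admissible $u$ and all $\zeta\in[m^{-1/2},1]$ simultaneously, at most $m^{5\gamma}\zeta^{-4}$ pairs $r$ satisfy $\langle uD_r\rangle<-\zeta$.*

**Proof:** Write $\Phi_u(x)=\langle uD_x\rangle$. Fix a power of two $\eta\in[m^{-1/2}/2,1]$, and let

$$s=\lceil32(w+1)m^{2\gamma}\eta^{-2}\rceil,\qquad f=ws.$$

We first approximate all the functions $\Phi_u$ by a small family. Given an admissible $u$, draw each $S\in\Omega$ with probability $u(S)/|\Omega|$, and draw a symbol $*$ with the remaining probability. Put $D_x(*)=0$. The expected value of $D_x$ is then $\Phi_u(x)$.

Make $s$ independent draws. By (4) and Lemma 1, the probability that the sample average of $D_x$ differs from $\Phi_u(x)$ by more than $\eta/4$ for some $x$ is at most $2^{w+1}e^{-(w+1)}<1$. Thus some sample approximates $\Phi_u$ within $\eta/4$ at every $x$.

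There are at most $(|\Omega|+1)^s\le2^f$ samples. For each sample that approximates some $\Phi_u$ in this sense, select one such admissible $u$. This gives a family $\mathcal U$ of at most $2^f$ admissible functions, which does not depend on the data. For every admissible $u$ there is $u'\in\mathcal U$ with

$$|\Phi_u(x)-\Phi_{u'}(x)|\le\eta/2\quad\text{for all }x.\tag{5}$$

For $u'\in\mathcal U$, let $G(u')$ be the bipartite graph on the examples whose edges are the pairs $r$ with $\Phi_{u'}(x(r))<-\eta/2$. Since $\langle u'L_x\rangle\ge0$ and $\eta/2\ge1/m$, Lemma 2 shows that each pair is an edge with probability at most $m^{-2}$.

If a set of pairs forms a forest, their vectors $x(r)$ are mutually independent. To see this, root each tree and reveal the examples from the roots outward. Each edge brings in a new example, so its vector is uniform given everything revealed earlier. There are at most $m^f$ forests with $f$ edges. Hence the probability that some $G(u')$ contains such a forest is at most

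$$2^f\,m^f\,m^{-2f}\le2/m.$$

Suppose that this does not happen. Choosing one edge at each nonisolated vertex on one side of a bipartite graph produces a forest. Therefore each side of $G(u')$ has fewer than $f$ nonisolated vertices, and $G(u')$ has fewer than $f^2$ edges. By (5), every admissible $u$ has $\langle uD_r\rangle<-\eta$ for fewer than $f^2$ pairs.

With high probability this holds for all $O(\log m)$ values of $\eta$. Given $\zeta$, take $\eta\in(\zeta/2,\zeta]$. Since $w=O(\log m)$, we obtain

$$f^2=O(w^4m^{4\gamma}\zeta^{-4})\le m^{5\gamma}\zeta^{-4}.\qquad\blacksquare$$

## 4 Lower bounds on the size of relaxations

### 4.1 The number of enforced pairs

We now show that a small formulation containing the good sets also contains, for most pairs $r$, a point that hardly separates $r$.

**Theorem 1** *For every $0<\delta\le1$ and every integer $k\ge1$ there is a constant $C$ with the following property. Suppose that the data have at least $C\log_2m$ random attributes. Then, with high probability, the following hold for all $0<\varepsilon\le1$ and all sets $Q$ that contain every support set of size $\lceil2\log_2m\rceil$.*

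*(a) If $Q$ has a linear formulation of size $R$, it enforces at most $Rm^\delta\varepsilon^{-4}$ pairs at level $\varepsilon$.*

*(b) If $Q$ has a formulation of size $R$ and width $k$, it enforces at most $Rm^\delta\varepsilon^{-k-5}$ pairs at level $\varepsilon$.*

*In fact it suffices that $Q$ contain the good sets, defined as in Section 3 with $\gamma=\delta/(4k+17)$.*

**Proof:** Take this $\gamma$, choose $q$ by (3), and let $C=3q$. Fix a set $W$ of $w$ random attributes, and assume the conclusions of Lemmas 3 and 4. The rest of the proof is deterministic. Both bounds are trivial if $\varepsilon<m^{-1/4}$, so assume $\varepsilon\ge m^{-1/4}$ and put

$$\zeta=\varepsilon m^{-2\gamma}\in[m^{-1/2},1].$$

Let $\Omega_0$ be the family of good sets. For each $S\in\Omega_0$, fix a solution $p(S)$ of the formulation whose $y$-part is $S$. Let $\bar p$ be the average of these solutions.

*Step 1: Choosing finitely many tests.* A *test* of constraint $i$ is a function $\ell=\lambda\circ\Lambda_i$, with $\lambda$ real-valued and affine, such that

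$$\ell(p(S))\ge0\ \text{ for all }S\in\Omega_0,\qquad \ell(\bar p)=1.$$

In case (a), let $\mathcal N$ consist of the tests $\Lambda_i/\Lambda_i(\bar p)$ for those $i$ with $\Lambda_i(\bar p)>0$. Then $|\mathcal N|\le R$.

In case (b), define the distance between tests $\ell$ and $\ell'$ as the average of $|\ell(p(S))-\ell'(p(S))|$ over $\Omega_0$. Regarded as functions on $\Omega_0$, the tests of one constraint lie in the unit ball of a normed space of dimension at most $k+1$. Let $h=\zeta m^{-\gamma}$. By the usual volume argument, we can choose at most $(3/h)^{k+1}$ of them so that every test of this constraint is within distance $h$ of a chosen one. Let $\mathcal N$ collect the chosen tests of all constraints. Then

$$|\mathcal N|\le R\,(m^{4\gamma}/\varepsilon)^{k+1}.$$

In both cases it is enough to prove that at most $|\mathcal N|m^{13\gamma}\varepsilon^{-4}$ pairs are enforced at level $\varepsilon$. We may therefore assume $|\mathcal N|\le m$.

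*Step 2: Discarding exceptional sets and pairs.* Let $\Omega_1$ consist of those $S\in\Omega_0$ with $\ell(p(S))\le m^2$ for all $\ell\in\mathcal N$. By Markov's inequality and Lemma 3(i),

$$\frac{|\Omega\setminus\Omega_1|}{|\Omega|}\le m^{-1/2}+\frac{|\mathcal N|}{m^2}\le2m^{-1/2}.\tag{6}$$

For any test $\ell$, let $u_\ell(S)=\ell(p(S))$ on $\Omega_1$, and let $u_\ell(S)=0$ elsewhere. If $\ell\in\mathcal N$, then $u_\ell$ is admissible. By Lemma 4, all but at most

$$|\mathcal N|m^{5\gamma}\zeta^{-4}=|\mathcal N|m^{13\gamma}\varepsilon^{-4}$$

pairs $r$ satisfy

$$\langle u_\ell D_r\rangle\ge-\zeta\quad\text{for all }\ell\in\mathcal N.\tag{7}$$

Fix a pair $r$ satisfying (7). We show that it is not enforced at level $\varepsilon$.

*Step 3: Constructing a solution.* Write $\langle u\rangle_1=|\Omega|^{-1}\sum_{S\in\Omega_1}u(S)$, and define

$$Z=\langle D_r\rangle_1+2\zeta,\qquad p^*=\frac{\langle D_r(S)\,p(S)\rangle_1+2\zeta\bar p}{Z}.$$

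By Lemma 3(ii), (4) and (6),

$$Z\ge m^{-\gamma}-m^{-1}-2m^{\gamma-1/2}\ge m^{-\gamma}/2.\tag{8}$$

The point $p^*$ is an affine combination of the solutions $p(S)$, so it satisfies all equations of the formulation. Moreover, every test satisfies

$$Z\,\ell(p^*)=\langle u_\ell D_r\rangle+2\zeta.\tag{9}$$

Note also that an affine function which is nonnegative at all $p(S)$ and zero at $\bar p$ vanishes at all $p(S)$, and hence at $p^*$.

In case (a), this observation together with (7) and (9) gives $\Lambda_i(p^*)\ge0$ for every $i$.

In case (b), every test $\ell$ is within distance $h$ of a member of $\mathcal N$. By (4) and (7),

$$\langle u_\ell D_r\rangle\ge-\zeta-m^\gamma h=-2\zeta,$$

so $\ell(p^*)\ge0$ by (9). It follows that every affine function that is nonnegative on the finite set $\{\Lambda_i(p(S))\mid S\in\Omega_0\}$ is nonnegative at $\Lambda_i(p^*)$. Thus $\Lambda_i(p^*)$ lies in the convex hull of this set, which is contained in $B_i$.

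In both cases $p^*$ is a solution, and its $y$-part $y^*$ belongs to $Q$.

*Step 4: Evaluating the pair.* We have $|S\cap\Delta_r|\le t$ for every $S\in\Omega$. Lemma 3(iii), (4), (6) and (8) therefore give

$$d_{y^*}(r)\le2m^\gamma\Bigl(\frac wm+2tm^{\gamma-1/2}+2t\zeta\Bigr)=2wm^{\gamma-1}+4tm^{2\gamma-1/2}+4t\varepsilon m^{-\gamma}.$$

Here $w$ and $t$ are $O(\log m)$, $\gamma\le1/20$, and $\varepsilon\ge m^{-1/4}$. Hence $d_{y^*}(r)<\varepsilon$, as required. ∎

### 4.2 Integrality gaps and measures of separation

A relaxation with gap at most $g$ enforces all $m$ pairs at level $1/g$. This gives our main lower bound.

**Theorem 2** *Under the hypotheses of Theorem 1, the following holds with high probability for all $g\ge1$. Every linear formulation of a relaxation with gap at most $g$ has size at least $m^{1-\delta}/g^4$. Every formulation of width $k$ of such a relaxation has size at least $m^{1-\delta}/g^{k+5}$.*

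In particular, suppose that there are $\omega(\log m)$ random attributes and that $n\le m$. Then, with high probability, a gap of $m^{o(1)}$ requires $m^{1-o(1)}$ inequalities, and (1) attains such a gap with $O(m)$ inequalities.

The logarithmic number of random attributes in Theorem 2 is optimal up to the constant. If the data consist of the class label and $n_0$ random attributes, there are at most $2^{n_0}$ distinct sets $\Delta_r$. Then $P$ has a linear formulation of size at most $2^{n_0}+2n_0+2$.

We next turn to the programs of [5, Section 4], which maximize a measure $\psi$ under a bound $K$ on the number of attributes. They amount to maximizing $v$ over

$$M_{\psi,K}=\Bigl\{(y,v)\Bigm| y\in[0,1]^n,\ \sum_jy_j\le K,\ v\le\psi(y)\Bigr\}.$$

For $\psi=\rho,\theta,\phi_\alpha$, this set has a formulation of size $O(m+n)$ and width at most 2.

**Theorem 3** *Assume the hypotheses of Theorem 1, and fix $0<\alpha\le1/10$. With high probability, every formulation of width $k$ of $M_{\psi,K}$ has size at least $c\,m^{1-\delta}$, where $c>0$ depends only on $\alpha$ and $k$, in each of the following cases:*

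*(i) $\psi=\rho$ and $K\ge1$;*

*(ii) $\psi\in\{\theta,\phi_\alpha\}$ and $K\ge\lceil2\log_2m\rceil$.*

**Proof:** Adding equations and rescaling variables change neither size nor width.

For $\rho$, add the equation $v=1/t$ and multiply the resulting set of vectors $y$ by $t$. For $\theta$, add $v=m$. In both cases we obtain a set that contains all support sets of size $t$ and enforces every pair at level 1.

For $\phi_\alpha$, add $v=m-1/2$. The condition $v\le\phi_\alpha(y)$ becomes $\sum_r\alpha^{d_y(r)}\le1/2$. All good sets satisfy it, and it enforces every pair at level $\ln2/\ln(1/\alpha)$.

Theorem 1(b) now applies in each case. ∎

## 5 Two kinds of small formulations

In this section we show that neither the restriction on the gap nor the restriction on the width can be omitted from Theorem 2. Both constructions work for every data set.

### 5.1 Formulations that are exact on binary vectors

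The first construction is the standard encoding of a circuit by linear inequalities [17, 18].

**Theorem 4** *Every data set has a linear formulation of size $O(nN\log^2N)$ whose binary points $y$ are exactly the support sets.*

**Proof:** Consider the following circuit with input $y\in\{0,1\}^n$. It masks each example by $y$, appends the class label, and sorts the $N$ strings lexicographically. It accepts unless two consecutive strings differ only in the label. Thus it accepts exactly the support sets. With Batcher's sorting network [2], it has $O(nN\log^2N)$ AND and NOT gates.

Use one variable per gate. Represent a NOT gate by $z=1-z'$, and an AND gate by

$$z\ge0,\qquad z\le z',\qquad z\le z'',\qquad z\ge z'+z''-1.$$

For binary $y$, these constraints force every gate to take its Boolean value. Finally, require $0\le y_j\le1$ for all $j$ and set the output to 1. ∎

Suppose that $m_T=m_F$, that $n=m^{o(1)}$, and that $\omega(\log m)$ attributes are random. This formulation then has size $m^{1/2+o(1)}$. By Theorem 2, with high probability every linear relaxation of that size has gap at least $m^{1/8-o(1)}$.

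### 5.2 A semidefinite relaxation

For each attribute $j$, introduce a symmetric matrix $X^j$ whose rows and columns are indexed by the $N$ examples. Let $Q^*$ be the set of $y$ for which the following system is solvable:

$$\begin{array}{ll}X^j\succeq0,\quad y_j\le1,&j\in V,\\[2pt] X^j_{ee}=y_j,&j\in V,\ e\text{ an example},\\[2pt] \displaystyle\sum_{j\in\Delta_r}X^j_{ab}=1,&r=(a,b)\in T\times F.\end{array}\tag{10}$$

The last equations are borrowed from the dual of the general adversary bound in quantum query complexity [15]. The solution used below is the one that corresponds to reading the attributes of $S$ in a fixed order.

**Theorem 5** *For every data set, $Q^*$ contains all support sets and is contained in $P$. It is described by linear equations and one semidefinite constraint of order $n(N+1)$.*

**Proof:** The matrices $X^j$ and the scalars $1-y_j$ are the diagonal blocks of one matrix of order $n(N+1)$.

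Positive semidefiniteness gives $y_j\ge0$ and $X^j_{ab}\le y_j$. The last equations of (10) then imply $d_y(r)\ge1$ for every pair. Hence $Q^*\subseteq P$.

Let $y$ be the incidence vector of a support set $S$. Put $X^j=0$ for $j\notin S$. For $j\in S$, put $X^j_{ee'}=1$ if the examples $e$ and $e'$ agree on all attributes of $S$ smaller than $j$, and $X^j_{ee'}=0$ otherwise. This is the matrix of an equivalence relation, so it is positive semidefinite with unit diagonal. For a pair $r=(a,b)$, exactly one $j\in\Delta_r$ has $X^j_{ab}=1$, namely the smallest element of $S\cap\Delta_r$. Thus (10) holds. ∎

Let $m_T=m_F$, and let all $n=\lceil C\log_2m\rceil$ attributes be random, with $C$ as in Theorem 1. With high probability, semidefinite order $O(N\log N)$ then suffices for a gap of $1+\ln m$, while linear formulations with that gap need $N^{2-2\delta-o(1)}$ inequalities. Equations and auxiliary variables are free on both sides of this comparison. Since (10) has at least $m$ equations, we do not claim that it is faster to solve than (1).

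## 6 Conclusion and discussion

When the data contain a sufficiently large logarithmic number of random attributes, the set covering relaxation used in [5] is, with high probability, almost as small as any linear relaxation with a comparable gap over all nonnegative costs. The same holds against convex formulations of bounded width, but semidefinite relaxations can have much smaller order. Several questions remain.

1. Theorem 2 gives nothing when $g\ge m^{1/4}$. We do not know whether $m^{1-\delta}$ inequalities are needed for every finite gap. Such a result would apply to every linear relaxation in $[0,1]^n$ that becomes infeasible whenever attributes are fixed to zero and the remaining ones contain no support set.

2. Our bounds concern one formulation that serves all cost vectors. They do not restrict cutting plane methods, which generate inequalities for a given objective as they are needed.

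3. Lemma 4 uses the randomness of the data. Explicit data sets with $O(\log m)$ attributes that satisfy the same lower bound would be of interest.

4. We do not know whether the order in Theorem 5 is nearly optimal for random data.

## Appendix: Proofs of lemmas

**Proof of Lemma 2:** For $I\subseteq W$, let

$$c_I=\frac1{|\Omega|}\sum_{S\in\Omega,\ S\supseteq I}u(S)\ge0.$$

Then

$$\langle uL_x\rangle-\langle uD_x\rangle=\sum_{|I|>\kappa t}c_Ix^I.$$

The fraction of sets in $\Omega$ that contain $I$ is at most $(t/w)^{|I|}=q^{-|I|}$. By (3), therefore, $c_I\le m^2\,16^{-t}$ whenever $|I|>\kappa t$. Each $S$ has $2^t$ subsets, so $\sum_Ic_I=2^t\langle u\rangle\le2^t$.

The monomials $x^I$ are orthonormal, and hence the second moment of the difference above is

$$\sum_{|I|>\kappa t}c_I^2\le m^2\,8^{-t}\le m^{-4}.$$

Markov's inequality applied to its square proves the lemma. ∎

**Proof of Lemma 3:** For a fixed $S\in\Omega$, the number $|S\cap\Delta_r|$ is a sum of $t$ independent fair bits. Thus

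$$\mathbf E\Bigl(\sum_r10^{-|S\cap\Delta_r|}\Bigr)=m(0.55)^t\le m^{-0.7}.$$

By Markov's inequality, the expected fraction of sets that are not good is at most $2m^{-0.7}$. A second application shows that (i) fails with probability at most $2m^{-0.2}$.

Next apply Lemma 2 to the constant function 1 and to the $w$ functions $\mathbf 1[j\in S]$, $j\in W$. With probability at least $1-(w+1)/m$,

$$|\langle uD_r\rangle-\langle uL_r\rangle|\le1/m\tag{11}$$

holds for all these functions $u$ and all pairs $r$. If $j\in\Delta_r\cap W$, then $\mathbf 1[j\in S]\,L_r(S)=0$ for every $S$. Summing (11) over these $j$ gives (iii).

Finally, let $w_r=|W\setminus\Delta_r|$. By Lemma 1, the average of the entries of $x(r)$ is below $-2/\sqrt q$ with probability at most $2e^{-2t}=o(1/m)$. With high probability, therefore, $w_r\ge w(1/2-1/\sqrt q)$ for every pair. In that case (3) gives

$$\langle L_r\rangle=\prod_{i=0}^{t-1}\frac{2(w_r-i)}{w-i}\ge\Bigl(1-\frac2{\sqrt q}-\frac2q\Bigr)^t\ge2^{-\gamma t/3}\ge m^{-\gamma}.$$

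Together with (11) for $u=1$, this proves (ii). ∎
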